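# Nonlinearity Does Not Help the Adversary in Random ReLU-like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

As long as no neuron switches, the adversarial loss of a piecewise linear network equals the budget times the norm of its Jacobian. A larger perturbation can also choose the activation pattern of every layer. We ask whether this buys more output change per unit of budget. For wide random ReLU-like networks and Euclidean norms, we prove that it does not. The supremum of loss divided by budget, over all budgets, is asymptotic to the spectral norm of the Jacobian at the clean input. This holds even when the width is comparable to the input and output dimensions, where nearby inputs can have strictly larger Jacobians. We compute the common value for vanilla networks, whose depth may grow, and for residual networks. We also determine exactly when the mean field value of Kumano, Kera and Yamasaki is correct. The proof extends one direction of the multiplication rule for the S-transform from matrices to nonlinear layers acting on arbitrary sets.

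## 1 Introduction

Kumano, Kera and Yamasaki [1] base their theory of adversarial training on the estimate $\mathcal L_{\rm adv}\le\epsilon\beta_{p,q}\omega^{L/2}$, stated for every budget $\epsilon$. They bound the loss by $\epsilon\max_{x'}\|J(x')\|_{p,q}$, where $J$ is the Jacobian, and then insert the distribution of $J$ at one fixed input. The second step overlooks that the maximizing $x'$ depends on the weights.

Behind this gap lies a natural question: *can a finite perturbation, by selecting which neurons are active, be more efficient than the best infinitesimal one?* Our results are the following.

**Infinitesimal attacks are the most efficient.** For $p=q=2$, the quantity $\sup_\epsilon\mathcal L_{\rm adv}/\epsilon$ is asymptotic to $\|J(x)\|$, and we give its value (Thm 5.2). No relation between the width and the dimensions is needed.

**Exact width threshold.** The mean field constant $\beta_{2,2}=1+\sqrt{K/d}$ is correct if and only if the width is much larger than $L\min(d,K)$ (Cor 5.3).

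**Residual networks.** The same identity holds with shortcuts, and small residual branches have a small finite-width correction (Thm 5.4).

**Other contributions.** We prove a non-asymptotic bound for all $p,q$ (Thm 5.1). For unbalanced dimensions it is sharp, and it fills the three blank entries of the table in [1] (Cor 5.5). We also show that Lipschitz constants cannot give these results (Prop 4.1).

## 2 Related work

**Adversarial examples in random networks.** Gradient attacks succeed with perturbations much shorter than the input [2, 3]. De Palma et al. [4] prove robustness guarantees at infinite width, up to constants and logarithms. Lipschitz constants of random networks are estimated in [5, 6]. Sec. 5.2 gives a technical comparison.

**Jacobian spectra.** Free probability describes the limiting spectrum of $J(x)$ for vanilla [7] and residual networks [8, 9]. Our constants are the upper edges of such spectra, and we do not claim those spectral computations as new. Our contribution is that the edge controls the nonlinear network at every distance. The decoupling of activation patterns from weights is due to Hanin and Nica [10].

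**Gaussian comparison.** Gordon's inequality [11] has been applied to ReLU injectivity [12, 13] and, layer by layer, to deep random features [14]. We combine it with a new one-neuron inequality, in the spirit of the proof of the contraction principle [15].

## 3 Preliminaries

### 3.1 Setting

We use the model of [1]. Fix $(u,v)\ne(0,0)$, and let $\phi(z)=uz$ for $z\ge0$ and $\phi(z)=vz$ for $z<0$. The network $f:\mathbb R^d\to\mathbb R^K$, of width $N\ge2$ and depth $L\ge1$, is
$$f=P^{\rm out}\circ\mathcal F_L\circ\dots\circ\mathcal F_1\circ P^{\rm in},\qquad
\mathcal F_l(y)=\begin{cases}\phi(W^{(l)}y+b^{(l)})&\text{(vanilla)},\\ y+P^{(l)}\phi(W^{(l)}y+b^{(l)})&\text{(residual)}.\end{cases}$$
All entries are independent centered Gaussians. Their variances are $1/d$ for $P^{\rm in}$, $1/N$ for $P^{\rm out}$ and $P^{(l)}$, $\sigma_w^2/N>0$ for $W^{(l)}$, and $\sigma_b^2\ge0$ for $b^{(l)}$.

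Put $\alpha=(u^2+v^2)/2$. The constant $\omega$ is $\omega_{\rm v}=\alpha\sigma_w^2$ for vanilla networks and $\omega_{\rm r}=1+\omega_{\rm v}$ for residual networks. The input $x\ne0$ is deterministic and otherwise arbitrary. Unmarked norms are Euclidean or spectral. Unless stated otherwise, $C$ denotes an absolute constant.

### 3.2 Background

The adversarial loss is $\mathcal L_{\rm adv}(\epsilon)=\max_{\|\eta\|_p\le\epsilon}\|f(x+\eta)-f(x)\|_q$. We study
$$\Lambda_{p,q}:=\sup_{\epsilon>0}\frac{\mathcal L_{\rm adv}(\epsilon)}{\epsilon}=\sup_{\eta\ne0}\frac{\|f(x+\eta)-f(x)\|_q}{\|\eta\|_p}.$$
Almost surely $f$ is affine near $x$, so $\Lambda_{p,q}\ge\|J(x)\|_{p,q}$. The question is whether this inequality is asymptotically an equality.

## 4 Theoretical framework

### 4.1 Limitations of Lipschitz-based approaches

The adversary can indeed reach regions with a larger slope.

**Proposition 4.1 (Nearby Jacobians are larger).** *Consider a vanilla ReLU network with $K=1$, $d=2N$, $\|x\|=\sqrt d$, and fixed $L,\sigma_w,\sigma_b$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one as $N\to\infty$, some $x'$ with $\|x'-x\|\le\delta\|x\|$ satisfies $\|J(x')\|\ge(1+c)\omega^{L/2}$.*

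The proof is in Appx. D. In the same setting, Cor 5.3 gives $\Lambda_{2,2}\to\omega^{L/2}$. Thus even the exact local Lipschitz constant is too large, and we must work with finite differences directly.

### 4.2 Proposed framework

For $s>0$, a standard Gaussian vector $g$, and a finite family of vectors $T=(t_i)$, define
$$|t|_{g,s}:=\sqrt{\langle g,t\rangle^2+s\|t\|^2},\qquad S_s(T):=\mathbb E_g\max_i|t_i|_{g,s}.$$
This interpolates between the Gaussian width and the radius of $T$. In particular, $\max_i\|t_i\|\le S_s(T)/\sqrt s$.

For $m>0$, define
$$\rho_{\rm v}(m):=\frac12+m+\sqrt{\frac14+\Big(\frac{u^2-v^2}{u^2+v^2}\Big)^2m(1+m)}.$$
This lies between $1+m$ (linear activation) and $1+2m$ (ReLU). For residual networks, there is a unique splitting $m=m_1+m_2$ into positive parts that satisfies the first equation below, and we set
$$m_1(1+m_1)=\frac{m_2}{\omega_{\rm v}\rho_{\rm v}(m_2)},\qquad \rho_{\rm r}(m):=\frac{m(1+m)}{\omega_{\rm r}\,m_1(1+m_1)}.\tag{1}$$
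Uniqueness holds because $m/\rho_{\rm v}(m)$ is increasing (Appx. A.1). We write $\rho$ for whichever function applies.

**Theorem 4.2 (Propagation through one layer).** *Fix $y\in\mathbb R^N$, a finite family $T=(t_i)$ in $\mathbb R^N$, and scales $\epsilon_i>0$. For a random layer $\mathcal F$, let $T'$ consist of the vectors $t_i'=(\mathcal F(y+\epsilon_it_i)-\mathcal F(y))/\epsilon_i$. Then*
$$\mathbb E\,S_s(T')\le\Big(1+\frac{C}{\sqrt{\min(s,N)}}\Big)\sqrt{\omega\rho(s/N)}\;S_s(T).$$
*For vanilla layers, $C$ is absolute. For residual layers, it depends only on $s/N$, $\phi$ and $\sigma_w$.*

**The factor does not depend on the set, the base point, or the sizes of the perturbations.** The proof is in Appxs. A and B.

The following heuristic, which the proofs do not use, explains the choice of $S_s$. If $T$ is an ellipsoid with semi-axes $a_j$, then $\max_t|t|_{g,s}^2$ is the largest root $\zeta$ of $\sum_ja_j^2g_j^2/(\zeta-sa_j^2)=1$. Replacing $g_j^2$ by $1$ gives, up to normalization, the equation for the reciprocal S-transform.

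## 5 Analysis of adversarial loss

The results of this section are proved in Appx. C.

### 5.1 Upper bounds at every budget

Let $p^*$ be the conjugate exponent of $p$, and let $g\in\mathbb R^d$ and $z\in\mathbb R^K$ be standard Gaussian. Define radii and effective dimensions by
$$r_p=\max_{\|\eta\|_p\le1}\|\eta\|,\qquad r_q'=\max_{\|y\|\le1}\|y\|_q,\qquad d_p=\frac{\mathbb E\|g\|_{p^*}^2}{r_p^2},\qquad K_q=\frac{\mathbb E\|z\|_q^2}{r_q'^2},$$
where $\eta\in\mathbb R^d$ and $y\in\mathbb R^K$. In particular, $d_2=d$ and $K_2=K$.

**Theorem 5.1 (Upper bound at finite width).** *For a vanilla network, all $d,K,N,L$, all $p,q\in[1,\infty]$, and $1\le s\le N$,*
$$\mathbb E\,\Lambda_{p,q}\le e^{CL/\sqrt s}\,r_pr_q'\,\omega^{L/2}\left[\frac{(d_p+s)(K_q+s)}{ds}\Big(1+\frac sN\Big)\rho\Big(\frac sN\Big)^{L}\right]^{1/2}.$$

### 5.2 Infinitesimal attacks are the most efficient

Define
$$B(s):=\Big(1+\frac sd\Big)\Big(1+\frac Ks\Big)\Big(1+\frac sN\Big)\rho\Big(\frac sN\Big)^L,\qquad\beta:=\min_{s>0}\sqrt{B(s)}.$$

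**Theorem 5.2 (Exact value for vanilla networks).** *Suppose $L^2/\max(d,K)\to0$ and $L^3/N\to0$. Then, in $L^1$ and hence in probability,*
$$\frac{\Lambda_{2,2}}{\beta\,\omega^{L/2}}\to1\qquad\text{and}\qquad\frac{\|J(x)\|}{\beta\,\omega^{L/2}}\to1.$$

Thus, **with high probability, $\|f(x+\eta)-f(x)\|\le(1+o(1))\|J(x)\|\|\eta\|$ for all $\eta\in\mathbb R^d$ simultaneously.**

**Corollary 5.3 (Width threshold).** *Under the same assumptions, $\Lambda_{2,2}/\big((1+\sqrt{K/d})\,\omega^{L/2}\big)\to1$ in probability if and only if $L\min(d,K)/N\to0$.*

For ReLU with $d=K=N$ and $L\to\infty$, we have $\beta\sim\sqrt{2eL}$, whereas the mean field value is $2$.

For the parameters $d=500$, $K=100$, $L=3$ used in [1], the mean field value is $1.45$. Our formula gives $1.47$ at $N=40{,}000$ and $2.09$ at $N=1{,}000$. This agrees in direction with the report in [1] that the $(2,2)$ loss exceeds their bound, increasingly so for narrower or deeper networks.

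**Comparison with other studies.** The strongest Lipschitz estimate we know is that of Dirksen et al. [6]. For scalar outputs, zero biases and $N\gtrsim dL^6\ln(eL)$, the Euclidean Lipschitz constant is of order $\sqrt{\ln(eL)}$ times the gradient norm at a fixed input. The bound of [5] allows $N\gtrsim d$ but loses a factor exponential in $L$. For the loss at a fixed input, Thm 5.2 has constant one and allows biases, vector outputs and widths below $d$. At infinite width with a scalar output, the upper bound would follow from the Sudakov–Fernique inequality. The difficulty at finite width is that the adversary can distort the hidden representations.

### 5.3 Residual networks

**Theorem 5.4 (Exact value for residual networks).** *Fix $L$ and $\sigma_w$. Let $N\to\infty$, with $d/N$ and $K/N$ converging in $(0,\infty)$. Then both conclusions of Thm 5.2 hold for residual networks, with $\omega=\omega_{\rm r}$ and $\rho=\rho_{\rm r}$.*

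For fixed $m$, expanding (1) gives $\rho_{\rm r}(m)=1+2\omega_{\rm v}m+O(\omega_{\rm v}^2)$. Hence, to first order, **a small residual branch contributes $\omega_{\rm v}$ times the finite-width correction of a vanilla ReLU layer.**

### 5.4 Other norms

**Corollary 5.5 (Unbalanced dimensions).** *Consider a vanilla network with $\min(d_p,K_q)+L^2=o\big(\min\{\max(d_p,K_q),N/L\}\big)$. Then $\Lambda_{p,q}$ and $\|J(x)\|_{p,q}$ are both asymptotic in probability to $r_pr_q'\sqrt{\max(d_p,K_q)/d}\;\omega^{L/2}$.*

The coefficients of $\omega^{L/2}$ are listed below. Entries marked $\dagger$ are for $K_q\gg d_p$, and the others are for $d_p\gg K_q$.

| | $q=1$ | $q=2$ | $q=\infty$ |
|---|---|---|---|
| $p=1$ | $\sqrt{2K^2/(\pi d)}\,^\dagger$ | $\sqrt{K/d}\,^\dagger$ | $\sqrt{2(\ln d)/d}$ |
| $p=2$ | $\sqrt K$ | $1$ | $1$ |
| $p=\infty$ | $\sqrt{2dK/\pi}$ | $\sqrt{2d/\pi}$ | $\sqrt{2d/\pi}$ |

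The entries below the diagonal are blank in [1]. The $(1,\infty)$ entry corrects the value $\sqrt{2(\ln K)/d}$ given there.

## 6 Limitations

The results concern networks at initialization and an input chosen independently of the weights. We determine $\sup_\epsilon\mathcal L_{\rm adv}(\epsilon)/\epsilon$, but not the loss at each large budget. We do not claim that the depth conditions are optimal, and the residual theorem is for fixed depth. For non-Euclidean norms outside Cor 5.5, we have only an upper bound.

## 7 Conclusions

A random ReLU-like layer enlarges $S_s$ by at most the factor that free probability assigns to its Jacobian, up to a vanishing error. As a result, one singular value at the clean input bounds the Euclidean adversarial loss at every budget. This proves the $(2,2)$ estimate of [1] for wide networks and gives its sharp replacement for narrower ones.

## A Derivation of Thm 4.2 for vanilla networks

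### A.1 Preliminary

In this appendix we divide $\phi$ by $\sqrt\alpha$, so that $u^2+v^2=2$. Let $\psi_h(y)=\phi(h+y)-\phi(h)$, acting entrywise on vectors. It is $\sqrt2$-Lipschitz, and $\psi_h(\epsilon y)/\epsilon=\psi_{h/\epsilon}(y)$.

For $0<\lambda<1/\max(u^2,v^2)$, put
$$c_a=\frac1{1-\lambda a^2},\qquad\tau(\lambda)=\frac{u^2c_u+v^2c_v}2.$$
The map $\lambda\mapsto m=\lambda\tau(\lambda)$ increases from $0$ to $\infty$. Eliminating $\lambda$ gives $\tau^2-(1+2m)\tau+u^2v^2m(1+m)=0$, and hence $\tau(\lambda)=\rho_{\rm v}(m)$.

We use two published facts.

**(F1)** [11] Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays. Suppose $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any constants $c_{ij}$,
$$\mathbb E\max_i\min_j(X_{ij}+c_{ij})\le\mathbb E\max_i\min_j(Y_{ij}+c_{ij}).$$

**(F2)** Suppose the subgraphs of a family of functions are fibers of one semialgebraic set. Then their VC dimension is bounded in terms of that set [16]. If the family has envelope $F$, the expected uniform deviation of its averages over $N$ i.i.d. samples from their means is at most $C\|F\|_{L^2}/\sqrt N$. Here $C$ depends only on the VC dimension [17, Thms 2.6.7 and 2.14.1].

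**Lemma A.1 (Replacing a Gaussian matrix).** *Let $G,g,z$ be an independent standard Gaussian matrix and vectors of matching sizes. Let $F_i$ be finitely many $\ell$-Lipschitz functions. Then*
$$\mathbb E\max_iF_i(Gt_i)\le\mathbb E\max_i\max_{\|\delta\|\le|\langle g,t_i\rangle|}F_i(\|t_i\|z+\delta)+\ell\max_i\|t_i\|.$$

*Proof.* We have $F_i(Gt_i)=\sup_y\min_{\|\zeta\|\le\ell}\{F_i(y)+\langle\zeta,Gt_i-y\rangle\}$. For an independent standard Gaussian $\gamma_0$, put
$$X=\langle\zeta,Gt_i\rangle+\gamma_0\|\zeta\|\|t_i\|,\qquad Y=\|t_i\|\langle\zeta,z\rangle+\|\zeta\|\langle g,t_i\rangle.$$
Adding the $\gamma_0$ term changes the expectation by at most $\ell\max_i\|t_i\|$. The covariance of $X$ minus that of $Y$ is
$$(\|\zeta\|\|\zeta'\|-\langle\zeta,\zeta'\rangle)(\|t_i\|\|t_{i'}\|-\langle t_i,t_{i'}\rangle)\ge0,$$
and it vanishes for $i=i'$.

Apply (F1) with outer index $(i,y)$ and inner index $\zeta$. It extends to these index sets by compactness in $\zeta$ and monotone convergence in $y$. With $Y$ in place of $X$, the minimum over $\zeta$ is
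$$F_i(y)-\ell\big(\|y-\|t_i\|z\|-\langle g,t_i\rangle\big)_+.$$
This is at most the value of $F_i$ at the projection of $y$ onto the ball of center $\|t_i\|z$ and radius $|\langle g,t_i\rangle|$. ∎

The next lemma is the reason why switching neurons brings no gain.

**Lemma A.2 (One neuron).** *For real $h,z,g$, let*
$$H(h,z,g)=\sup_{y\in\mathbb R}\{2g\psi_h(y)+\lambda\psi_h(y)^2-(y-z)^2\}.$$
*Then $|H|\le2\tau(\lambda)(g^2+2|gz|+\lambda z^2)$, and*
$$\frac14\sum_{\sigma,\sigma'=\pm1}H(\sigma h,\sigma z,\sigma'g)\le\tau(\lambda)(g^2+\lambda z^2).\tag{A1}$$

*Proof.* Let $a=\max(|u|,|v|)\ge1$. Since $|\psi_h(y)|\le a|y|$, we have $-2a|gz|\le H\le c_a(a|g|+|z|)^2-z^2$. The first claim follows from $a^2c_a\le2\tau$.

For (A1), assume $h\ge0$ by symmetry. Note that $H(-h,-z,-g)$ is given by the formula for $H(h,z,g)$ with $\psi_h(y)$ replaced by $-\psi_{-h}(-y)$.

Write $y=-h-r$. On each half-line in $r$, these two functions have the form $-ah-br$:

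- for $\psi_h(y)$, we have $(a,b)=(u,u)$ on $r\le0$ and $(u,v)$ on $r\ge0$;
- for $-\psi_{-h}(-y)$, we have $(a,b)=(v,v)$ on $r\le0$ and $(v,u)$ on $r\ge0$.

The sum in (A1) is therefore unchanged by swapping $u,v$ or negating both. So assume $u\ge|v|$.

On such a half-line, the objective is $k_a+2e_{ab}r-r^2/c_b$, where
$$k_a=-2gah+\lambda a^2h^2-(h+z)^2,\qquad e_{ab}=\lambda abh-gb-h-z.$$
We maximize on each half-line and bound a maximum of nonnegative terms by their sum. This gives
$$H(h,z,g)+H(-h,-z,-g)\le k_u+k_v+c_u(e_{uu})_-^2+c_v(e_{uv})_+^2+c_v(e_{vv})_-^2+c_u(e_{vu})_+^2=:U(g).$$
The corresponding value for the two linear functions $uy$ and $vy$ is
$$V(g):=\sum_{a=u,v}(k_a+c_ae_{aa}^2)=\sum_{a=u,v}\big(c_a(ga+z)^2-z^2\big).$$
Since $c_a-1=\lambda a^2c_a$, the right side of (A1) equals $(V(g)+V(-g))/4$.

Put $n=\lambda uvh-h-z$. By convexity of $e\mapsto e_+^2$,
$$\begin{aligned}V(g)-U(g)&=c_u\big[(e_{uu})_+^2-(e_{vu})_+^2\big]+c_v\big[(e_{vv})_+^2-(e_{uv})_+^2\big]\\&\ge2\lambda h(u-v)\big[uc_u(n-gu)_+-vc_v(n-gv)_+\big].\end{aligned}$$
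Now add the same inequality for $-g$. The function $(n-w)_++(n+w)_+$ is nonnegative and nondecreasing in $|w|$, and $uc_u\ge|v|c_v$. Hence the sum is nonnegative, which proves (A1). ∎

### A.2 Main derivation

We include offsets $o_i$ for later use with residual layers.

**Lemma A.3.** *Let $G$ be an $N\times n$ standard Gaussian matrix. Let $h=Gy_0+b$, where $y_0$ is fixed and $b$ is independent of $G$ with i.i.d. symmetric entries. Put $w_i=\psi_{h/\epsilon_i}(Gt_i)/\sqrt N$ and $\rho=\rho_{\rm v}(s/N)$. For any constants $o_i\ge0$,*
$$\mathbb E\max_i\big(|w_i|_{g,s}^2/\rho+o_i\big)^{1/2}\le\Big(1+\frac C{\sqrt{\min(s,N)}}\Big)\mathbb E\max_i\big(|t_i|_{g',s}^2+o_i\big)^{1/2},$$
*where $g\in\mathbb R^N$ and $g'\in\mathbb R^n$ are independent standard Gaussian vectors.*

*Proof.* **Replacement.** Choose a unit vector $e$ with $y_0=\|y_0\|e$. Put $\xi=Ge$ and $t_i^\perp=t_i-\langle e,t_i\rangle e$. The vectors $Gt_i^\perp$ are independent of $(\xi,h,g)$.

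Condition on $(\xi,h,g)$ and apply Lemma A.1 to the family $(t_i^\perp)$. The Lipschitz constant is $\ell=\sqrt{2(\|g\|^2+s)/(N\rho)}$, and $\mathbb E\ell\le\sqrt2$. So, at an additive cost of $\sqrt2\max_i\|t_i\|$, we may replace $Gt_i$ by the best $y\in\mathbb R^N$ satisfying
$$\|y-z^i\|\le|\langle g',t_i^\perp\rangle|,\qquad z^i:=\langle e,t_i\rangle\xi+\|t_i^\perp\|z.\tag{A2}$$
This cost is within the stated error, because $\sqrt s\|t_i\|\le|t_i|_{g',s}$.

**Uniform law of large numbers.** Let $\lambda=s/(N\rho)$. Then $\tau(\lambda)=\rho$ and $\lambda N\ge\min(s,N)/3$. Define
$$\Delta=\sup_{\epsilon>0,\ (\gamma,\theta_1,\theta_2)\ne0}\left(\frac{\sum_{j=1}^NH(h_j/\epsilon,\ \theta_1\xi_j+\theta_2z_j,\ \gamma g_j)}{N\rho\,(\gamma^2+\lambda\theta_1^2+\lambda\theta_2^2)}-1\right)_+.$$
The vectors $(h_j,\xi_j,z_j,g_j)$ are i.i.d. Their law is invariant under negating the first three coordinates together, and under negating the last. By (A1), the fraction has mean at most one for each choice of parameters.

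The fraction is an empirical average over a semialgebraic family, also when $u,v,\lambda$ are regarded as parameters. By Lemma A.2, this family has envelope $3\lambda^{-1/2}(g_j^2+\xi_j^2+z_j^2)$. Hence (F2) gives $\mathbb E\Delta\le C/\sqrt{\min(s,N)}$.

**Summing over neurons.** Let $\psi=\psi_{h/\epsilon_i}(y)$. By the definitions of $H$ and $\Delta$, every real $\gamma$ satisfies
$$2\gamma\langle g,\psi\rangle+\lambda\|\psi\|^2-\|y-z^i\|^2\le(1+\Delta)(N\rho\gamma^2+s\|t_i\|^2).$$
Take $\gamma=\langle g,\psi\rangle/(N\rho(1+\Delta))$ and use (A2). This gives
$$\frac{\langle g,\psi\rangle^2+s\|\psi\|^2}{N\rho}\le(1+\Delta)^2\big(\langle g',t_i^\perp\rangle^2+s\|t_i\|^2\big).$$
Add $o_i$, take square roots, and maximize over $i$. Then take expectations, noting that $\Delta$ is independent of $g'$. Finally, Jensen's inequality in the coordinate $\langle g',e\rangle$ lets us replace $t_i^\perp$ by $t_i$. ∎

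For a vanilla layer, write $W=\sigma_wG/\sqrt N$ and rescale the bias accordingly. Then $t_i'=\sqrt{\omega_{\rm v}}\,w_i$, and Thm 4.2 is the case $o_i=0$. ∎

## B Derivation of Thm 4.2 for residual networks

Let $m=s/N$ and $r=\max_i\|t_i\|$. Implicit constants may depend on $m,\phi,\sigma_w$. An additive error $O(r)$ is admissible, since $r\le S_s(T)/\sqrt s$.

Put $R=\omega_{\rm r}\rho_{\rm r}(m)$ and $\mu=m(1+m)/m_2>1+m$. From (1),
$$R=\mu\omega_{\rm v}\rho_{\rm v}(m_2),\qquad\frac{m\mu}{\mu-m}=Rm_1,\qquad\frac{(1+m)\mu}{\mu-1-m}=R(1+m_1).$$
For scalars and $0<c<\mu$, we have $c(y+\delta)^2\le\mu\delta^2+\frac{c\mu}{\mu-c}y^2$. Apply this along a unit vector $e$ with $c=1+m$, and orthogonally to $e$ with $c=m$:
$$\langle e,y+\delta\rangle^2+m\|y+\delta\|^2\le\mu\|\delta\|^2+Rm_1\|y\|^2+R\langle e,y\rangle^2.\tag{B1}$$

**Replacing the outer matrix.** We have $t_i'=t_i+P\tilde w_i$, where $\tilde w_i=\sqrt{\omega_{\rm v}}w_i$ and $w_i$ is as in Lemma A.3. Note that $\|\tilde w_i\|\le\sqrt{2\omega_{\rm v}/N}\,\|G\|r$, which is $O(r)$ in $L^2$.

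By Lemma A.1, at cost $O(r)$ we may replace $t_i'$ by
$$t_i+\frac{\|\tilde w_i\|z+\delta}{\sqrt N},\qquad\|\delta\|\le|\langle g_2,\tilde w_i\rangle|,$$
where $z$ and $g_2$ are new standard Gaussian vectors.

Let $e,e'$ be obtained from $g,z$ by Gram–Schmidt. Both $\|g-\sqrt Ne\|$ and $\|z-\sqrt Ne'\|$ are bounded in $L^2$. Hence replacing $(g,z)$ by $\sqrt N(e,e')$ also costs $O(r)$.

**Reduction to a vanilla layer.** Take $y=t_i+\|\tilde w_i\|e'$ in (B1). We have
$$m_1\|y\|^2\le m_1\|t_i\|^2+\langle e',t_i\rangle^2+m_1(1+m_1)\|\tilde w_i\|^2,$$
and $Rm_1(1+m_1)=\mu m_2$. Therefore
$$\big|y+\delta/\sqrt N\big|_{\sqrt Ne,\,s}^2\le R\left(\frac{|w_i|^2_{g_2,m_2N}}{\rho_{\rm v}(m_2)}+o_i\right),\qquad o_i:=N\big(m_1\|t_i\|^2+\langle e,t_i\rangle^2+\langle e',t_i\rangle^2\big).$$
Apply Lemma A.3 conditionally on $(g,z)$, and then undo the Gram–Schmidt replacement. Since $m_1+m_2=m$, we obtain
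$$\mathbb ES_s(T')\le(1+O(N^{-1/2}))\sqrt R\;\mathbb E\max_i\big(\|\Gamma t_i\|^2+s\|t_i\|^2\big)^{1/2}+O(r),$$
where $\Gamma$ is the $3\times N$ standard Gaussian matrix with rows $g,z,g'$. Lemma A.1 applied to $\Gamma$ bounds the last expectation by $S_s(T)+O(r)$. ∎

## C Derivation of the theorems in Sec. 5

### C.1 Derivation of Thm 5.1

Take finitely many nonzero perturbations $\eta_i$. Put $\epsilon_i=\|\eta_i\|_p$ and $t_i=\eta_i/\epsilon_i$. Initially $S_s\le r_p\sqrt{d_p+s}$.

By Lemma A.3 with $u=v=1$, the matrix $P^{\rm in}$ multiplies this bound by at most $(1+C/\sqrt s)\sqrt{(N/d)(1+s/N)}$. Next apply Thm 4.2 to each layer, conditionally on the preceding ones.

For the resulting family $T=(t_i)$, Lemma A.1 and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sqrt N\,\mathbb E\max_i\|P^{\rm out}t_i\|_q&\le\mathbb E\max_i\big(\|t_i\|\|z\|_q+r_q'|\langle g,t_i\rangle|\big)+r_q'\max_i\|t_i\|\\&\le r_q'\big(\sqrt{1+K_q/s}+s^{-1/2}\big)S_s(T).\end{aligned}$$
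Multiply these factors, and let the $\eta_i$ exhaust a countable dense set. ∎

### C.2 Derivation of Thm 5.2

Put $n_+=\max(d,K)$ and $n_-=\min(d,K)$, so that
$$B(s)=\frac{n_+}d\Big(1+\frac s{n_+}\Big)\Big(1+\frac{n_-}s\Big)\Big(1+\frac sN\Big)\rho\Big(\frac sN\Big)^L.\tag{C1}$$
Let $\nu=\min(n_+,N/L)$ and $\delta=(L^2/\nu)^{1/3}$. By assumption, $\delta\to0$. We prove
$$\mathbb E\Lambda_{2,2}\le(1+o(1))\beta\omega^{L/2},\qquad\|J(x)\|\ge(1-o_{\mathbb P}(1))\beta\omega^{L/2}.\tag{C2}$$
Since $\Lambda_{2,2}\ge\|J(x)\|$ and $\mathbb E|X-1|=\mathbb EX-1+2\mathbb E(1-X)_+$, these bounds imply the theorem.

**Upper bound.** Let $s_*$ minimize $B$. The inequality $\tau'\ge\tau^2$ implies $m\rho'(m)/\rho(m)\ge m/(1+m)$. Hence
$$s(\ln B)'(s)\ge-1+\frac{(L+1)s}{N+s},$$
and so $s_*\le N/L$.

Use Thm 5.1 with $s=\max(s_*,\delta\nu)$. Then $L/\sqrt s\le\delta$, and (C1) gives $B(s)\le e^{5\delta}\beta^2$. Thus $\mathbb E\Lambda_{2,2}\le e^{C\delta}\beta\omega^{L/2}$.

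For the lower bound, we first recall the decoupling of [10].

**Lemma C.1.** *For both architectures, the law of $J(x)$ is unchanged if the matrices $\operatorname{diag}\phi'(h^{(l)})$, where $h^{(l)}$ are the pre-activations, are replaced by diagonal matrices $D_l$ whose entries are i.i.d. uniform on $\{u,v\}$ and independent of the weights.*

*Proof.* Multiply the incoming weights, bias and outgoing weights of each neuron by an independent uniform sign. This preserves the law of the network. In the Jacobian, the signs cancel except inside $\phi'$. Given the original parameters and the signs of earlier layers, the pre-activations in layer $l$ have independent uniform signs, provided that they are nonzero.

Almost surely, a pre-activation vanishes only in a vanilla network in which an earlier derivative matrix is zero. In that case $J=0$ whatever the later matrices are. ∎

Consequently, $\bar J=\omega^{-L/2}J(x)$ has the law of $Q_{L+2}G_{L+1}Q_{L+1}\cdots Q_1G_0Q_0$. Here the $G_l$ are independent standard Gaussian matrices, and
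$$Q_0=I_d/\sqrt d,\qquad Q_1=I_N/\sqrt N,\qquad Q_{l+1}=D_l/\sqrt{\alpha N},\qquad Q_{L+2}=I_K.$$
After transposing if necessary, the leftmost factor has size $n_+$. Write $M_j(A)=\operatorname{tr}(A^\top A)^j$, and let $k=\lceil L/\delta\rceil$.

**Comparison with non-crossing moments.** Fix $Q$ and $A$. Wick's formula expresses $\mathbb EM_j(QGA)$ as a sum of nonnegative terms over pairings. Keeping only the non-crossing pairings gives
$$\mathbb EM_j(QGA)\ge\sum_{\pi\in NC(j)}\ \prod_{V\in\pi}M_{|V|}(A)\prod_{V\in\mathrm{Kr}(\pi)}M_{|V|}(Q),\tag{C3}$$
where $\mathrm{Kr}$ is the Kreweras complement.

The Schatten norm $Z=M_j(QGA)^{1/(2j)}$ is $\|Q\|\|A\|$-Lipschitz in $G$, and $\|Z\|_{L^{2j}}\ge\|Q\|_{\rm F}\|A\|$. For $j\le k$, Gaussian concentration gives $Z\ge\|Z\|_{L^{2j}}-C\sqrt k\|Q\|\|A\|$ outside an event of probability $e^{-k}$. Hence, outside that event,
$$M_j(QGA)\ge\big(1-C\sqrt k\,\|Q\|/\|Q\|_{\rm F}\big)_+^{2j}\,\mathbb EM_j(QGA).$$

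By Hoeffding's inequality, outside an event of probability $2Le^{-2k}$, every $D_l$ contains each slope at least $N/2-\sqrt{kN}$ times. Then, for all $j$,
$$M_j(Q_{l+1})\ge(1-2\sqrt{k/N})^j\,\mathbb EM_j(Q_{l+1}),\qquad\frac{\|Q_{l+1}\|}{\|Q_{l+1}\|_{\rm F}}\le\frac C{\sqrt N}.$$

The right side of (C3) is the boxed convolution of the two moment sequences. It is monotone in each sequence, and it is homogeneous of degree $j$ in each when $M_i$ has degree $i$. Let $\bar M_j$ be the boxed convolution of all the sequences $(\mathbb EM_j(Q_l))_j$. Induction over the factors shows that, with probability $1-O(Lke^{-k})\to1$,
$$M_j(\bar J)\ge\vartheta^j\bar M_j\quad(j\le k),\qquad\vartheta=1-O\big(L\sqrt{k/N}+\sqrt{k/n_+}\big)=1-O(\delta).\tag{C4}$$

**The generating function.** For a sequence with generating series $\Psi(z)=\sum_{j\ge1}M_jz^j$, the series $s/\Psi^{-1}(s)$ is multiplicative under boxed convolution [18, Lecture 18]. For the four kinds of factors, it equals $1+s/d$, $1+s/N$, $\rho(s/N)$ and $K+s$. Thus $s=\sum_j\bar M_jz^j$ solves $zB(s)=1$.

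Substitute $s=N\lambda\tau(\lambda)$. Then $\lambda=z\Theta(\lambda)$, where
$$\Theta(\lambda)=\lambda B(s)=\frac1N\Big(1+\frac sd\Big)(K+s)\Big(1+\frac sN\Big)\tau(\lambda)^{L-1}.$$
This series has nonnegative coefficients, and $\Theta(0)=K/N$. Lagrange inversion gives
$$\bar M_{j+1}\ge N[z^{j+1}]\lambda=\frac N{j+1}[\lambda^j]\Theta^{j+1}\ge\frac K{j+1}[\lambda^j]\Theta^j.\tag{C5}$$

**A random walk estimate.** Let $\lambda_*$ correspond to $s_*$. It minimizes $\Theta(\lambda)/\lambda$, with minimum $\beta^2$. Hence the integer random variable $X$ with generating function $\Theta(\lambda_*w)/\Theta(\lambda_*)$ has mean one. If $Z_j$ is the random walk with steps distributed as $X-1$, then
$$[\lambda^j]\Theta^j=\beta^{2j}\,\mathbb P(Z_j=0).$$

Each nonconstant factor $F$ of $\Theta$ is either $\tau$ or $c+c'\lambda\tau$ with $c,c'>0$. In both cases $F''\le2\max_a(a^2c_a)F'\le4\tau F'$. Since $s_*\le N$, this gives $\lambda_*F''(\lambda_*)\le4F'(\lambda_*)$. So $X$ is a sum of independent variables, each with variance at most five times its mean. It follows that $\operatorname{Var}X\le5$.

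By Chebyshev's inequality, $\mathbb P(|Z_j|\le\sqrt{10k})\ge1/2$ for $j<k$. By the strong Markov property, no site has more expected visits before time $k$ than the origin. Therefore
$$\sum_{j<k}\mathbb P(Z_j=0)\ge\frac{k/2}{2\sqrt{10k}+1}\ge\frac{\sqrt k}{15}.$$
Thus some $j$ with $\sqrt k/30<j+1\le k$ has $\mathbb P(Z_j=0)\ge1/(30\sqrt k)$.

Finally, $\mathbb EM_1(\bar J)=K$, so $M_1(\bar J)\le kK$ with probability at least $1-1/k$. For the chosen $j$, (C4) and (C5) give
$$\|\bar J\|^{2j}\ge\frac{M_{j+1}(\bar J)}{M_1(\bar J)}\ge\frac{\vartheta^{j+1}\beta^{2j}}{30k^{5/2}}$$
with probability tending to one. Since $\vartheta\to1$ and $(\ln k)/j\to0$, this proves (C2). ∎

### C.3 Derivation of Thm 5.4

We again prove (C2). The ratio of $B(mN)$ to its limit $B_\infty(m)$ tends to one uniformly in $m$. Take $m$ minimizing $B_\infty$, and repeat Appx. C.1 with $s=mN$. This gives the upper bound.

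For the lower bound, we use Lemma C.1 and the standard calculation behind [8, 9]. Consider a positive semidefinite $N\times N$ matrix whose normalized moments converge, with limiting generating series $\Psi$. Let $\Sigma(m)=m/((1+m)\Psi^{-1}(m))$ be its reciprocal S-transform.

Independent matrices that converge in moments and are invariant under orthogonal conjugation are asymptotically free [19]. Their functions $\Sigma$ therefore multiply [18]. With $A=PDW$ denoting a residual branch, the functions for $P^{\rm in}P^{{\rm in}\top}$, $P^{{\rm out}\top}P^{\rm out}$ and $A^\top A$ are the limits of
$$1+mN/d,\qquad K/N+m,\qquad\omega_{\rm v}(1+m)\rho_{\rm v}(m).$$

The matrix $A$ is bi-orthogonally invariant, so its limit is R-diagonal. By [20, Prop. 3.5], the limiting symmetrized singular value law of $I+A$ is the free additive convolution of those of $I$ and $A$.

For such a symmetrized law, let $\mathcal G$ be the Cauchy transform at $z^{-1/2}$, let $\mathcal R$ be the R-transform, and put $m=\Psi(z)$. Then $\mathcal G=\sqrt z(1+m)$, so
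$$\mathcal G\,\mathcal R(\mathcal G)=m,\qquad\mathcal G^2=m(1+m)/\Sigma(m).$$
Additivity of $\mathcal R$ says that the values of $m$ add at equal $\mathcal G$. For $I$, we have $\mathcal G^2=m_1(1+m_1)$. For $A$, we have $\mathcal G^2=m_2/(\omega_{\rm v}\rho_{\rm v}(m_2))$. By (1), the matrix $(I+A)^\top(I+A)$ thus has $\Sigma=\omega_{\rm r}\rho_{\rm r}$.

It follows that $\Psi(z)=\sum_{j\ge1}z^j\lim N^{-1}M_j(\bar J)$ satisfies $zB_\infty(\Psi(z))=1$ for small $z>0$. Let $\zeta$ be the upper edge of the limiting spectrum of $\bar J^\top\bar J$. The function $\Psi$ is positive and analytic on $(0,1/\zeta)$, and $B_\infty$ is analytic on $(0,\infty)$. So the identity persists on $(0,1/\zeta)$, which forces $\zeta\ge\min B_\infty$. Convergence of the moments in probability gives $\|\bar J\|^2\ge\zeta-o_{\mathbb P}(1)$. ∎

### C.4 Derivation of the corollaries

*Proof of Cor 5.3.* We have $1+\sqrt{K/d}=\sqrt{n_+/d}\,(1+\sqrt{n_-/n_+})$. Since $\rho(m)\ge1+m$, (C1) gives
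$$\beta\ge\sqrt{n_+/d}\,\Big(1+\sqrt{n_-/n_++Ln_-/N}\Big).$$
This proves necessity. Conversely, suppose $Ln_-/N\to0$. Taking $s=\min(\sqrt{n_-n_+},\sqrt{n_-N/L})$ in (C1) gives the matching upper bound. ∎

*Proof of Cor 5.5.* For the upper bound, use Thm 5.1 with
$$\min(d_p,K_q)+L^2\ll s\ll\min\{\max(d_p,K_q),N/L\}.$$

For the lower bound, suppose $d_p\ge K_q$. Choose $y$ with $\|y\|_{q^*}=1$ and $\|y\|=r_q'$. Then $\|J\|_{p,q}\ge\|J^\top y\|_{p^*}$.

By Lemma C.1, $J^\top y$ has the law of $r_q'\omega^{L/2}d^{-1/2}\chi g$. Here $\chi^2$ is a product of $L+1$ independent variables of mean one and variance at most $5/N$, so $\chi\to1$ in probability. The variable $\|g\|_{p^*}/r_p$ has second moment $d_p\to\infty$ and variance at most one. This gives the matching lower bound.

If $K_q>d_p$, apply the same argument to $J\eta$ with $\|\eta\|_p=1$ and $\|\eta\|=r_p$. Conclude as after (C2). ∎

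## D Derivation of Prop 4.1

All limits are in probability. Let $W=W^{(1)}$, $w=W^\top\mathbf 1$ and $t=\delta/(4\sigma_w)$. Using the pseudoinverse, put $x'=x+t(P^{\rm in})^+w$. The smallest singular value of $P^{\rm in}$ tends to $1-2^{-1/2}>1/4$, and $\|w\|^2/N\to\sigma_w^2$. Hence $\|x'-x\|\le\delta\sqrt d$ with high probability.

The vector $y=P^{\rm in}x'=P^{\rm in}x+tw$ satisfies $\|y\|^2/N\to1+t^2\sigma_w^2$ and $\langle w,y\rangle/N\to t\sigma_w^2$. Given $(w,P^{\rm in})$,
$$Wy\overset d=\frac{\langle w,y\rangle}N\mathbf 1+\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\frac{\sigma_w\|y\|}{\sqrt N}\,z,$$
with $z$ standard Gaussian. So the fraction of first-layer neurons active at $x'$ converges to some $\pi_0>1/2$.

Let $A$ be $WP^{\rm in}$ with the inactive rows set to zero. The squared row norms of $WP^{\rm in}$ tend uniformly to $\sigma_w^2$. Hence $\|A\|_{\rm F}^2/N\to\pi_0\sigma_w^2=2\pi_0\omega$, while $\|A\|$ stays bounded.

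The point $x'$ does not depend on the later layers. Applying Lemma C.1 to those layers gives $J(x')\overset d=\xi^\top A$, where $\xi$ is rotation invariant, independent of $A$, and satisfies $\|\xi\|^2\to\omega^{L-1}$. Therefore $\|J(x')\|^2\to2\pi_0\omega^L>\omega^L$. ∎
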